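# Sparse Shapley Value Estimation without Matrix Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse-Leverage SHAP estimates the Shapley vector of an $n$-player game by solving a sampled sparse regression. Parada et al. [2026] proved that $\widetilde O(s^2/\epsilon)$ evaluations of the game give a $(1+\epsilon)$-approximation when this vector is $s$-sparse. We give a short proof of their theorem, for the same algorithm and with the same logarithmic factors. The idea is to decrease the regression weights inside the analysis. After this change, one elementary bound on a maximum of scalar averages controls both the residual and the Gram matrix. Matrix concentration, subspace embeddings and the union bound over supports are no longer needed. In a separate refinement, we show that the same algorithm needs only $\widetilde O(s/\epsilon)$ evaluations.

## 1 Introduction

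Shapley values are a standard way to explain a prediction by dividing it among the input features [Lundberg and Lee, 2017]. The features act as the players of a game $v:2^{[n]}\to\mathbb R$, and player $i$ receives

$$\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).$$

Each evaluation of $v$ runs a model, so the cost of an estimator is measured in evaluations. For general games, $\widetilde O(n)$ evaluations suffice to approximate the least-squares problem that characterizes $\phi$ [Musco and Witter, 2025]. When $\phi$ has at most $s$ nonzero entries, Parada et al. [2026] reach relative error $\epsilon$ with probability $1-\delta$ using

$$O\Big(\frac{s^2}{\epsilon}\log\frac{en}{s}\,\log(2n)\,\log\frac2\delta\Big)\tag{1}$$

evaluations.

Their proof, the only one we know, combines two concentration arguments. The first builds a sparse subspace embedding: it chooses an orthonormal basis for each support, applies matrix Bernstein, and takes a union bound over supports. The second controls the residual coordinate by coordinate. We show that the second argument can do both jobs.

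**Our Contributions.**

- We prove (1) for the unchanged algorithm and all $1\le s<n$ (Theorem 6). The new step replaces the importance weights by smaller ones, which keep a constant fraction of the expected quadratic form and have a much smaller second moment (Lemma 3). An entrywise bound on a single matrix then replaces the embedding.
- We compute the restricted leverage scores directly by Cauchy–Schwarz, with no matrix inversion (Proposition 1).
- We also reduce $s^2$ to $s$ in (1) (Theorem 7), which answers a question of Parada et al. The proof of (1) does not depend on this refinement.

**Related Work.** **Shapley value estimation.** The regression characterization is due to Charnes et al. [1988], and its projected form and Gram identity to Musco and Witter [2025]. The algorithms below, the formula for the restricted scores, and the statements of Theorems 4 and 6 are due to Parada et al. [2026]. We keep their coordinatewise treatment of the residual. We also keep their amplification argument, which goes back to Nemirovsky and Yudin [1983]; see also Hsu and Sabato [2016]. Jia et al. [2019] and Lin et al. [2022] exploit sparsity with other estimators and obtain additive guarantees under further assumptions on the game.

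**Sparse linear regression.** Our probabilistic tool is a weak form of Nemirovski's inequality [Dümbgen et al., 2010]. Entrywise control of a Gram matrix is a familiar device in the analysis of the Lasso [Greenshtein and Ritov, 2004; van de Geer and Bühlmann, 2009, Section 10]. Applying Nemirovski's inequality directly to the sampled Shapley Gram matrix loses a factor of $s$, and the change of weights recovers it. Section 4 uses a first-moment version of the small-ball method [Koltchinskii and Mendelson, 2015; van de Geer and Muro, 2014, Remark 9.1] and the beta-integral representation of Owen [1972].

## 2 Preliminaries

**Shapley values as a regression.** We identify a coalition with its indicator $z\in\{0,1\}^n$ and always write $k=\|z\|_1$ and $\kappa=\min(k,n-k)$. Sums over $z$ range over $0<k<n$. With $w(k)=\big(\binom nk k(n-k)\big)^{-1}$, the Kernel SHAP loss is

$$\|\mathbf Z\psi-\mathbf y\|_2^2=\sum_z w(k)\big(\langle z,\psi\rangle-v(z)+v(\varnothing)\big)^2,$$

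where $\mathbf Z$ has rows $\sqrt{w(k)}\,z^\top$. Call $\psi$ *efficient* if $\langle\mathbf 1,\psi\rangle=\Delta:=v([n])-v(\varnothing)$. The classical theorem of Charnes et al. [1988] states that $\phi$ is the efficient vector of least loss. Define

$$r(z)=v(z)-v(\varnothing)-\langle z,\phi\rangle,\qquad \sigma^2=n\sum_z w(k)r(z)^2=n\|\mathbf Z\phi-\mathbf y\|_2^2 .$$

The first-order condition at $\phi$ is

$$\sum_z w(k)\,r(z)\langle z,h\rangle=0\qquad\text{for all }h\perp\mathbf 1.\tag{2}$$

For $h\perp\mathbf 1$ we have $\sum_{i\ne j}h_ih_j=-\|h\|_2^2$. Averaging over the coalitions of one size therefore gives

$$\binom nk^{-1}\sum_{\|z\|_1=k}\langle z,h\rangle^2=\Big(\frac kn-\frac{k(k-1)}{n(n-1)}\Big)\|h\|_2^2=\frac{k(n-k)}{n(n-1)}\|h\|_2^2.\tag{3}$$

Hence $\|\mathbf Zh\|_2^2=\|h\|_2^2/n$. By (2), every efficient $\psi$ has loss $(\sigma^2+\|\psi-\phi\|_2^2)/n$, so

$$\|\mathbf Z\psi-\mathbf y\|_2^2\le(1+\epsilon)\|\mathbf Z\phi-\mathbf y\|_2^2\quad\Longleftrightarrow\quad\|\psi-\phi\|_2\le\sqrt\epsilon\,\sigma.\tag{4}$$

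**Sparsity.** Our only assumption on the game is $\|\phi\|_0\le s$, where $1\le s<n$. This holds, for example, when all but $s$ players are dummies.

**Restricted leverage scores.** Let $P=I-\frac1n\mathbf 1\mathbf 1^\top$ and $\mathbf A=\mathbf ZP$. The largest leverage score of row $z$ in a submatrix of $\mathbf A$ with at most $2s$ columns is

$$\ell^{(2s)}_z=\max_{\|x\|_0\le 2s,\ \mathbf Ax\ne0}\frac{([\mathbf A]_zx)^2}{\|\mathbf Ax\|_2^2}.$$

Put $L=\sum_z\ell_z^{(2s)}$ and $p_z=\ell_z^{(2s)}/L$.

## 3 A Short Analysis of Sparse-Leverage SHAP

### 3.1 The Algorithm and Its Sampling Distribution

We first restate the estimator of Parada et al. [2026].

> **Algorithm 1** (Sparse-Leverage SHAP)
>
> 1. Draw $z_1,\dots,z_m$ independently from $p$. Query $v$ at these coalitions, their complements, $\varnothing$ and $[n]$.
> 2. Among the vectors $\psi=Px+\frac\Delta n\mathbf 1$ with $\|x\|_0\le s$, return any minimizer $\widehat\phi$ of
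> $$\sum_{j=1}^m\frac{w(\|z_j\|_1)}{p_{z_j}}\sum_{z\in\{z_j,\,\mathbf 1-z_j\}}\big(\langle z,\psi\rangle-v(z)+v(\varnothing)\big)^2 .$$

Every candidate $\psi$ is efficient, and the choice $x=\phi$ shows that $\phi$ is a candidate. The analysis needs the scores only up to a factor of two.

**Proposition 1** (Size of the restricted scores). *We have $\ell_z^{(2s)}=\rho(k)/\binom nk$, where*

$$\min(1,s/\kappa)\le\rho(k)\le\min(1,2s/\kappa).$$

*Consequently $L\le4s\log(en/s)$.*

Appendix A gives the proof.

### 3.2 Reduced Weights and Single-Run Accuracy

Write $\widehat{\mathbb E}$ for the average over the $m$ samples. For both vectors and matrices, $\|\cdot\|_\infty$ denotes the largest absolute entry.

**Lemma 2** (Maximum of averages). *Let $X_1,\dots,X_m$ be independent copies of a bounded random vector $X\in\mathbb R^d$, and let $\zeta_1,\dots,\zeta_m$ be uniform signs, independent of each other and of the $X_j$. Then*

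$$\mathbb E\big\|\widehat{\mathbb E}X-\mathbb EX\big\|_\infty\le2\,\mathbb E\Big\|\frac1m\sum_j\zeta_jX_j\Big\|_\infty\le\sqrt{\frac{8\log(2d)\,\mathbb E\|X\|_\infty^2}{m}}.$$

Up to a common factor, Algorithm 1 gives a sample $z$ the weight $\omega$ below. We compare it with a reduced weight $\theta$:

$$\omega(z)=\frac{n\,w(k)}{p_z}=\frac{nL}{k(n-k)\rho(k)},\qquad\theta(z)=\frac{L}{n\rho(k)}.$$

To control sparse directions, we want the entries of the Gram matrix to be accurate to order $1/s$. The singletons alone force $\mathbb E\omega^2\ge L$, so applying Lemma 2 to $\omega zz^\top$ would require about $s^2L\log n$ samples, which is cubic in $s$. However, we need only a lower bound on the sampled quadratic form, so we are free to decrease the weights.

**Lemma 3** (Reduced weights). *For every $z$,*

$$4\theta(z)\le\omega(z)\le\frac{2L}{\min(\kappa,s)}\le 2L.$$

*For $z\sim p$ and every $h\perp\mathbf 1$,*

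$$\mathbb E\theta\le1,\qquad\mathbb E\theta^2\le\frac Ls,\qquad\mathbb E\big[\theta\langle z,h\rangle^2\big]\ge\frac16\|h\|_2^2.$$

Both lemmas are proved in Appendix B. Two applications of Lemma 2 now give the guarantee for one run (Appendix C.1).

**Theorem 4** (Accuracy of one run). *There is a universal constant $C$ such that, for every $\epsilon\in(0,1)$ and*

$$m\ge C\,\frac{s^2}{\epsilon}\log\frac{en}{s}\log(2n),$$

*the output of Algorithm 1 is efficient and, with probability at least $3/4$, satisfies*

$$\|\mathbf Z\widehat\phi-\mathbf y\|_2^2\le(1+\epsilon)\|\mathbf Z\phi-\mathbf y\|_2^2.$$

### 3.3 Amplification and the Main Theorem

Parada et al. [2026] raise the success probability with the following selection rule.

> **Algorithm 2** (Confidence amplification)
>
> 1. Run Algorithm 1 independently $R$ times, where $R$ is the least odd integer that is at least $8\log(1/\delta)$.
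> 2. Around each output, take the smallest closed Euclidean ball containing more than half of the outputs. Return an output whose ball has the least radius.

**Lemma 5** (Majority selection). *If each run is within distance $t$ of $\phi$ with probability at least $3/4$, then the selected output is within $3t$ of $\phi$ with probability at least $1-\delta$.*

**Theorem 6** (Main theorem of Parada et al. [2026]). *Let $\epsilon,\delta\in(0,1)$, and run Algorithm 2 with the budget of Theorem 4 for accuracy $\epsilon/9$. Its output is efficient and, with probability at least $1-\delta$, satisfies*

$$\|\mathbf Z\widehat\phi-\mathbf y\|_2^2\le(1+\epsilon)\|\mathbf Z\phi-\mathbf y\|_2^2 .$$

*It uses $O\big(\frac{s^2}{\epsilon}\log\frac{en}{s}\log(2n)\log\frac2\delta\big)$ evaluations of $v$.*

Appendix C.2 proves both statements.

## 4 A Near-Linear Bound for the Same Algorithm

The proof of Theorem 4 gives away a factor of $s$ in two places, and both losses can be avoided. For the residual, we treat coalitions with $\kappa\le s$ in the Euclidean norm. For the Gram matrix, we first bound the average of $\theta|\langle z,h\rangle|$ from below and then apply Cauchy–Schwarz. The only additional tool is the contraction principle for random signs.

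**Theorem 7** (Near-linear sample complexity). *For a universal constant $C$, the conclusion of Theorem 4 holds whenever $m\ge C\frac s\epsilon\log\frac{en}s\log(2n)$. Consequently, Algorithm 2 achieves the guarantee of Theorem 6 with*

$$O\Big(\frac s\epsilon\log\frac{en}s\,\log(2n)\,\log\frac2\delta\Big)$$

*evaluations of $v$.*

The proof appears in Appendix D.

## 5 Conclusion

The accuracy of Sparse-Leverage SHAP follows from coordinatewise estimates once the weights of very small and very large coalitions are reduced in the analysis. The same weights show that its query complexity is nearly linear in the sparsity.

**Limitations and Future Directions.** As in the original theorem, $\phi$ must be exactly sparse, a bound $s$ must be known, and the sparse regression is solved exactly. We have not optimized constants, and we do not treat the iterative hard thresholding variant of Parada et al. Extending Theorem 7 to that variant is a natural next step.

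## A Proof of Proposition 1

Put $q=2s$. Since $\|\mathbf Ax\|_2^2=\|Px\|_2^2/n$ and $\|Pz\|_2^2=k(n-k)/n$,

$$\binom nk\ell_z^{(2s)}=\max_{\|x\|_0\le q,\ Px\ne0}\frac{\langle Pz,x\rangle^2}{\|Pz\|_2^2\,\|Px\|_2^2}\le1.$$

By symmetry this quantity depends only on $k$; call it $\rho(k)$. Complementing $z$ only changes the sign of $Pz$, so assume $k\le n/2$.

If $k\le q$, the choice $x=z$ gives $\rho(k)=1$. If $k>q$, then $\|Pz\|_\infty=(n-k)/n$ and $\|x\|_1^2\le q\|x\|_2^2$ give

$$\langle Pz,x\rangle^2\le\Big(\frac{n-k}n\Big)^2q\|x\|_2^2,\qquad\|Px\|_2^2=\|x\|_2^2-\frac{\langle\mathbf 1,x\rangle^2}n\ge\frac{n-q}n\|x\|_2^2.$$

Both are equalities when $x$ is the indicator of $q$ members of $z$. Thus $\rho(k)=\frac qk\cdot\frac{n-k}{n-q}$, and the second factor lies in $[\frac12,1]$. This proves the bounds on $\rho$. Finally,

$$L=\sum_{k=1}^{n-1}\rho(k)\le4\sum_{k=1}^n\min(1,s/k)\le4s\log\frac{en}s.\qquad\square$$

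## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* This is the standard argument. Let $(X_j')$ be an independent copy of $(X_j)$. By Jensen's inequality, the leftmost expression is at most $\mathbb E\|\frac1m\sum_j(X_j-X_j')\|_\infty$. Multiplying each difference by $\zeta_j$ preserves the joint law, so the triangle inequality gives the first bound.

Now fix the $X_j$, and set $V=\sum_j\|X_j\|_\infty^2$ and $M=\mathbb E_\zeta\|\sum_j\zeta_jX_j\|_\infty$. For $\lambda>0$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ yield

$$e^{\lambda M}\le2\sum_{i=1}^d\prod_{j=1}^m\cosh(\lambda X_{ji})\le2d\,e^{\lambda^2V/2}.$$

Optimizing $\lambda$ gives $M\le\sqrt{2V\log(2d)}$. The second bound follows from $\mathbb E\sqrt V\le\sqrt{m\,\mathbb E\|X\|_\infty^2}$. $\square$

*Proof of Lemma 3.* The pointwise bounds follow from $\kappa n/2\le k(n-k)\le n^2/4$ and $\kappa\rho(k)\ge\min(\kappa,s)$. Next,

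$$p_z\,\theta(z)=\frac1{n\binom nk},\tag{5}$$

so $\mathbb E\theta=(n-1)/n\le1$. Since $\rho(k)\ge s/n$, we have $\theta\le L/s$, and hence $\mathbb E\theta^2\le L/s$. By (3) and (5),

$$\mathbb E\big[\theta\langle z,h\rangle^2\big]=\frac1n\sum_{k=1}^{n-1}\frac{k(n-k)}{n(n-1)}\|h\|_2^2=\frac{n+1}{6n}\|h\|_2^2.\qquad\square$$

## C Proofs of Theorems 4 and 6

### C.1 One run

*Proof of Theorem 4.* Let $h=\widehat\phi-\phi$ and $\eta=\sqrt{L\log(2n)/m}$.

**Step 1: use sparsity.** We have $h=P(x-\phi)$, where $x-\phi$ is supported on a set $T$ of size at most $2s$. Thus $h$ sums to zero and is constant outside $T$. It follows that $\|h_{T^c}\|_1=|\sum_{i\in T}h_i|\le\|h_T\|_1$, so

$$h\perp\mathbf 1,\qquad\|h\|_1\le2\|h_T\|_1\le\sqrt{8s}\,\|h\|_2.\tag{6}$$

**Step 2: compare with $\phi$.** Put $\xi(z)=\frac12\big(r(z)-r(\mathbf 1-z)\big)$. Passing from $\phi$ to $\widehat\phi$ changes the squared error on the pair $\{z,\mathbf 1-z\}$ by

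$$(t-r(z))^2+(-t-r(\mathbf 1-z))^2-r(z)^2-r(\mathbf 1-z)^2=2t^2-4\xi(z)t,\qquad t=\langle z,h\rangle.$$

Optimality of $\widehat\phi$ therefore gives $\widehat{\mathbb E}[\omega\langle z,h\rangle^2]\le2\,\widehat{\mathbb E}[\omega\xi\langle z,h\rangle]$. Using $\omega\ge4\theta$ on the left, we obtain

$$h^\top Gh\le\tfrac12\langle g,h\rangle,\qquad\text{where }G=\widehat{\mathbb E}[\theta zz^\top],\quad g=\widehat{\mathbb E}[\omega\xi z].\tag{7}$$

Complementation preserves $w$ and, for $u\perp\mathbf 1$, negates $\langle z,u\rangle$. Together with (2) and $\xi(z)^2\le\frac12(r(z)^2+r(\mathbf 1-z)^2)$, this gives

$$\langle\mathbb Eg,u\rangle=n\sum_zw(k)r(z)\langle z,u\rangle=0\quad\text{for all }u\perp\mathbf 1,\qquad\mathbb E[\omega\xi^2]\le\sigma^2.\tag{8}$$

**Step 3: bound the entries.** The entries of $z$ and $zz^\top$ are $0$ or $1$. By Lemma 3 and (8),

$$\mathbb E\|\omega\xi z\|_\infty^2\le2L\sigma^2,\qquad\mathbb E\|\theta zz^\top\|_\infty^2\le L/s.$$

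Lemma 2, in dimensions $n$ and $n^2$, gives $\mathbb E\|g-\mathbb Eg\|_\infty\le4\eta\sigma$ and $\mathbb E\|G-\mathbb EG\|_\infty\le4\eta/\sqrt s$. By Markov's inequality, with probability at least $3/4$ we have both

$$\|g-\mathbb Eg\|_\infty\le32\eta\sigma,\qquad\|G-\mathbb EG\|_\infty\le32\eta/\sqrt s.$$

**Step 4: combine.** On this event, Lemma 3 and (6)–(8) imply

$$\begin{aligned}\tfrac16\|h\|_2^2\le h^\top(\mathbb EG)h&\le\tfrac12\|g-\mathbb Eg\|_\infty\|h\|_1+\|G-\mathbb EG\|_\infty\|h\|_1^2\\&\le\eta\sqrt s\,\big(46\,\sigma\|h\|_2+256\,\|h\|_2^2\big).\end{aligned}$$

Since $L\le4s\log(en/s)$, a large enough $C$ ensures $\eta\sqrt s\le\sqrt\epsilon/2000$. Rearranging gives $\|h\|_2\le\sqrt\epsilon\,\sigma$, and (4) completes the proof. $\square$

### C.2 High confidence

*Proof of Lemma 5.* Call an output good if it lies within $t$ of $\phi$. By Hoeffding's inequality, the good outputs form a strict majority except with probability $e^{-2R(1/4)^2}\le\delta$. In that case the ball of each good output has radius at most $2t$, and so does the selected ball. Two strict majorities intersect, so the selected ball contains a good output. Its center is therefore within $3t$ of $\phi$. $\square$

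*Proof of Theorem 6.* By Theorem 4 and (4), Lemma 5 applies with $t=\sqrt\epsilon\,\sigma/3$. The selected output is efficient, so (4) gives the loss bound. The number of evaluations is at most $R(2m+2)$, where $R=O(\log(2/\delta))$. $\square$

## D Proof of Theorem 7

This appendix is not needed for Theorem 6. We use the contraction principle in the following form [Shalev-Shwartz and Ben-David, 2014, Lemma 26.9]: for every nonempty bounded $U\subset\mathbb R^m$ and independent uniform signs $\zeta_j$,

$$\mathbb E\sup_{a\in U}\sum_j\zeta_j|a_j|\le\mathbb E\sup_{a\in U}\sum_j\zeta_ja_j.\tag{9}$$

Keep the notation and Steps 1–2 of Appendix C.1, which hold for every $m$. Let

$$K=\{u\perp\mathbf 1:\ \|u\|_2=1,\ \|u\|_1\le\sqrt{8s}\}.$$

**Step 1: split the residual.** Set $X'=\omega\xi\,Pz\,\mathbb 1\{\kappa\le s\}$ and $X''=\omega\xi\,z\,\mathbb 1\{\kappa>s\}$. For $u\perp\mathbf 1$ we have $\langle Pz,u\rangle=\langle z,u\rangle$, so (8) gives

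$$\langle g,u\rangle=\langle\widehat{\mathbb E}X'-\mathbb EX',u\rangle+\langle\widehat{\mathbb E}X''-\mathbb EX'',u\rangle.$$

If $\kappa\le s$, then $\rho(k)=1$ and $\omega\|Pz\|_2^2=L$. Hence $\mathbb E\|X'\|_2^2\le L\sigma^2$, and additivity of variance yields

$$\mathbb E\|\widehat{\mathbb E}X'-\mathbb EX'\|_2\le\sigma\sqrt{L/m}\le\eta\sigma.$$

If $\kappa>s$, then $\omega\le2L/s$. Hence $\mathbb E\|X''\|_\infty^2\le2L\sigma^2/s$, and Lemma 2 yields

$$\mathbb E\|\widehat{\mathbb E}X''-\mathbb EX''\|_\infty\le4\eta\sigma/\sqrt s.$$

Thus $N:=\sup_{u\in K}|\langle g,u\rangle|$ satisfies $\mathbb EN\le(1+4\sqrt8)\eta\sigma\le13\eta\sigma$.

**Step 2: bound a first moment from below.** Fix $u\in K$. The sum $Y=\sum_{i=1}^n\zeta_iu_i$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, so Hölder's inequality gives $\mathbb E|Y|\ge1/\sqrt3$.

Let $b,b'\in\{0,1\}^n$ have independent Bernoulli$(t)$ entries. Each $b_i-b_i'$ is distributed as a uniform sign times an independent Bernoulli$(2t(1-t))$ variable. Averaging over the latter variables by Jensen's inequality,

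$$\mathbb E_t|\langle b,u\rangle|\ge\tfrac12\,\mathbb E_t|\langle b-b',u\rangle|\ge t(1-t)\,\mathbb E|Y|\ge\frac{t(1-t)}{\sqrt3}.$$

Now use (5) and $\int_0^1t^k(1-t)^{n-k}\,dt=\big((n+1)\binom nk\big)^{-1}$. The outcomes $b=0$ and $b=\mathbf 1$ contribute nothing, so

$$\mathbb E\big[\theta|\langle z,u\rangle|\big]=\frac{n+1}n\int_0^1\mathbb E_t|\langle b,u\rangle|\,dt\ge\frac1{6\sqrt3}>\frac1{11}.$$

**Step 3: make the bound uniform.** Define

$$D=\sup_{\|u\|_1\le\sqrt{8s}}\Big(\mathbb E|\langle\theta z,u\rangle|-\widehat{\mathbb E}|\langle\theta z,u\rangle|\Big)\ge0.$$

Symmetrize as in the proof of Lemma 2, and remove the absolute values by (9). Lemmas 2 and 3 then give

$$\mathbb ED\le2\sqrt{8s}\;\mathbb E\Big\|\frac1m\sum_j\zeta_j\theta(z_j)z_j\Big\|_\infty\le\sqrt{8s}\,\sqrt{\frac{8L\log(2n)}{sm}}=8\eta.$$

**Step 4: combine.** By Markov's inequality, with probability at least $3/4$ we have simultaneously

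$$N\le156\eta\sigma,\qquad D\le96\eta,\qquad\widehat{\mathbb E}\theta\le12.$$

By Proposition 1, a large enough $C$ ensures $\eta\le\sqrt\epsilon/(5\cdot10^5)$, so $D\le1/22$ on this event. For every $u\in K$, Cauchy–Schwarz gives

$$u^\top Gu\ge\frac{\big(\widehat{\mathbb E}[\theta|\langle z,u\rangle|]\big)^2}{\widehat{\mathbb E}\theta}\ge\frac1{12\cdot22^2}=\frac1{5808}.$$

If $h\ne0$, then $h/\|h\|_2\in K$ by (6), and (7) yields

$$\|h\|_2\le5808\cdot\frac N2\le5808\cdot78\,\eta\sigma\le\sqrt\epsilon\,\sigma.$$

By (4), this proves the claim for one run. Lemma 5 amplifies it exactly as in the proof of Theorem 6. $\square$
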